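# Self-Play Is as Hard as Adversarial Play for Stationary Adaptive Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strategies that have no regret against arbitrary opponents lead to (coarse) correlated equilibrium when all players use them. We prove converses for stationary regret-based strategies. For Lipschitz rules, stable convergence to correlated equilibrium in self-play is equivalent to the same guarantee against every adversary, and for each range of payoffs one finite game is a complete test. For continuous rules that play only actions with non-negative regret, almost sure convergence to the Hannan set in all games is equivalent to Hannan-consistency. A smooth rule that always reaches correlated equilibrium must, locally on an open dense set, play an invariant vector of the gradient of a potential. The proofs build an adversary out of two-action players, who are assumed to avoid actions with negative regret.

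*Keywords:* adaptive strategies, approachability, correlated equilibrium, integrability, self-play.

*Journal of Economic Literature Classification:* C72, C73, D83.

## 1. Introduction

Players who meet repeatedly can reach a correlated equilibrium by very simple rules (Foster and Vohra [1997], Hart and Mas-Colell [2000]). The usual proof has two steps. One first shows that a rule eliminates its user's regrets whatever the others do. One then lets everybody use it.

Hart and Mas-Colell [2001], henceforth HM, carried out the first step for a large class of *stationary* rules, in which the mixed action is a function of the average regrets. Their central hypothesis is integrability: the rule must derive from a potential.

The first step appears to prove far more than is needed. The other players are not adversaries. They follow the same rule, in one fixed game. Many more rules might therefore lead to equilibrium, and integrability might be an artifact of the proof. Such a gap does exist for rules that also consult the previous action: the procedure with inertia of Hart and Mas-Colell [2000] converges in self-play, yet an adversary exploits it (see Section 5).

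We show that, under regularity conditions, there is no gap for stationary rules. We assume throughout that players with two actions avoid an action whose regret is negative, as regret-matching does. There are three results.

1. For every finite set of payoff vectors there is a single finite game that is as hard as every adversary using those vectors. A Lipschitz rule converges stably in this game if and only if it does so against all opponents (Theorem 2.1). This gives a converse to the no-regret route to correlated equilibrium (Corollary 4.1).

2. For unconditional regrets, stability and the Lipschitz condition can be dropped. Continuous rules that avoid actions with negative regret lead almost surely to the Hannan set in every game if and only if they are Hannan-consistent. They are then limits of the rules of HM (Theorem 3.1 and Corollary 3.2).

3. For conditional regrets, almost sure convergence from all initial histories forces a smooth rule to play, locally, an invariant vector of the gradient of a potential (Theorem 4.2). Consequently, a generic smooth rule fails in some game.

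Earlier work on potentials mostly concerns sufficiency (Blackwell [1956], HM, Cesa-Bianchi and Lugosi [2003], Benaïm, Hofbauer and Sorin [2006]). The necessity results we know of use an adversary. HM give a counterexample to approachability without integrability. Hazan and Kale [2007] extract fixed points from no-regret algorithms. Soleymani, Farina and Jaillet [2026] exploit the curl of a deviation field against gradient descent. Sandholm [2014] interprets integrability through closed curves. For self-play, Hart and Mas-Colell [2003] prove an impossibility theorem, but its target is Nash equilibrium.

Our constructions borrow two ideas. Regret-based play resembles fictitious play (Viossat and Zapechelnyuk [2013]), and systems with piecewise constant velocities can compute (Asarin, Maler and Pnueli [1995]). Andrade, Frongillo and Piliouras [2021] have a related universality result for the replicator dynamic.

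Section 2 treats general vector payoffs. Sections 3 and 4 turn to unconditional and conditional regrets. Section 5 discusses the limits of the results.

## 2. The Approachability Problem

### 2.1. Model and Main Theorem

All games are finite, and players randomize independently given the history. Player 0 has the action set $S=\{1,\dots,m\}$, where $m\ge2$. In period $t$ he plays $s_t$ and observes his *payoff vector* $u_t\in\mathbb R^m$, which lists what each of his actions would have earned.

Let $A:S\times\mathbb R^m\to\mathbb R^d$ be continuous, and extend it linearly to mixed actions. Put
$$x_t=\frac1t\sum_{n\le t}A(s_n,u_n),\qquad x_0=0 .$$
A *rule* is a map $\sigma:\mathbb R^d\to\Delta(S)$, and it prescribes $\sigma(x_t)$ in period $t+1$. The target is a nonempty closed set $\mathcal C$. We write $\operatorname{dist}(x)$ for the distance to $\mathcal C$, and $\Omega=\mathbb R^d\setminus\mathcal C$.

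The two main cases are *regrets*, $A_k(s,u)=u_k-u_s$, and *conditional regrets*, $A_{jk}(s,u)=\mathbf 1_{\{s=j\}}(u_k-u_j)$ for $j\ne k$. In both, $\mathcal C$ is the non-positive orthant. With two actions the cases coincide.

A rule based on regrets is *improving* if:

**(I1)** $\sigma$ is continuous on $\Omega$.

**(I2)** $\sigma_k(x)=0$ whenever $x_k<0\le\max_jx_j$.

Condition (I2) is condition (R3) of HM. No integrability is assumed. By continuity, for $x\in\Omega$ an improving rule uses only actions with strictly positive regret, so $\sigma(x)\cdot x>0$.

Let $\rho_t\ge0$ be a function of the history $h_t$. We say that $\rho_t\to0$ *stably* if for every $\varepsilon>0$ there are $\delta>0$, $K$ and $T$ such that, after every history of length $t\ge T$,
$$\Pr(\rho_n>\varepsilon\mid h_t)\le\varepsilon$$
for all $n\ge Kt$, and for all $n\ge t$ if $\rho_t\le\delta$. Thus a small error stays small, and any past is overcome in time proportional to its length. This is global asymptotic stability on the logarithmic time scale.

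Fix a finite set $U\subset\mathbb R^m$ of payoff vectors, and let $X=\operatorname{conv}A(S\times U)$. A *path* is an absolutely continuous curve $x:[0,L]\to X\setminus\mathcal C$ that satisfies
$$\dot x(\tau)=\sum_{u\in U}\mu_u(\tau)\,A(\sigma(x(\tau)),u)-x(\tau)\tag{2.1}$$
for some measurable *control* $\mu:[0,L]\to\Delta(U)$.

**Theorem 2.1.** *For every finite $U$ there is a game $\Gamma(U)$ with the following properties. The payoff vectors of player 0 lie in $U$, and there are $O(|U|)$ other players, each with two actions. If these players use improving rules, and $\sigma$ is locally Lipschitz on $X\setminus\mathcal C$, then the following are equivalent:*

*(a) $\operatorname{dist}(x_t)\to0$ stably in $\Gamma(U)$.*

*(b) $\operatorname{dist}(x_t)\to0$ stably against every opponent who chooses $u_t\in U$, with constants independent of his strategy.*

*(c) There is a Lipschitz function $P:X\to\mathbb R_+$, vanishing exactly on $X\cap\mathcal C$, such that $P(x(\tau))\le e^{-\tau}P(x(0))$ along every path.*

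*These conditions imply that $\operatorname{dist}(x_t)\to0$ almost surely against every such opponent. They also hold if, in $\Gamma(U)$, the maximum of $\operatorname{dist}(x_t)$ and the other players' regrets tends to zero stably.*

**Remarks.**

1. The game does not depend on $A$, $\mathcal C$ or $\sigma$. Nor does it depend on a horizon or an accuracy.

2. If $A$ is linear in $u$, the proof gives (b) for all $u_t\in\operatorname{conv}U$. For either kind of regret, $\Gamma(\{0,1\}^m)$ therefore tests a rule for all games with payoffs in $[0,1]$.

3. For smooth $P$, condition (c) reads $\nabla P(x)\cdot(A(\sigma(x),u)-x)\le-P(x)$. This is the inequality that drives Lemma 2.2 of HM.

4. The potential of a strategy of HM decreases strictly along paths. This gives properties (P1) and (P2) in the proof below. So the locally Lipschitz strategies in their class all converge stably.

### 2.2. Proof of Theorem 2.1

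We need four lemmas. The first and third are standard facts of stochastic approximation.

**Lemma 2.2.** *Let $y_{t+1}=y_t+(a_{t+1}-y_t)/(t+1)$, with $y_t$ and $a_{t+1}$ in a compact convex set $Y$. Let $V$ be continuously differentiable, $\alpha<\beta$, $c>0$, and let $\zeta$ be a stopping time. Suppose that the drift*
$$D_t=E[\nabla V(y_t)\cdot(a_{t+1}-y_t)\mid h_t]$$
*is at most $-c$ whenever $t<\zeta$ and $\alpha\le V(y_t)\le\beta$.*

*(i) Given $V(y_t)\le\alpha$, the probability that $V(y_n)\ge\beta$ for some $t\le n\le\zeta$ tends to zero as $t\to\infty$, at a rate depending only on $Y,V,\alpha,\beta,c$.*

*(ii) If $\zeta=\infty$, then almost surely $V(y_t)$ has no limit point in $(\alpha,\beta)$.*

**Proof.** We have
$$V(y_{n+1})-V(y_n)=\frac{D_n+\xi_n+o(1)}{n+1},$$
where the $\xi_n$ are bounded martingale differences and the $o(1)$ is uniform. The series $\sum\xi_n/(n+1)$ converges almost surely. By Doob's inequality, its partial sums after time $t$ oscillate by more than $\gamma$ with probability $O(1/(\gamma^2t))$.

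During a late stay of $V$ in $[\alpha,\beta]$ before $\zeta$, the other terms contribute at most $-c/(2n+2)$ per period. Single steps are $O(1/n)$. Hence a late upward crossing of a fixed subinterval of $[\alpha,\beta]$ requires an oscillation of at least half its length. This proves (i).

For (ii), almost surely each rational subinterval is crossed upward finitely often, and every stay in $[\alpha,\beta]$ ends. After a late visit near an interior point, $V$ must therefore leave the interval downward, and it cannot return near that point. ∎

For a player with actions $\{0,1\}$, let $g_t$ be the payoff of action 1 minus that of action 0. We call $g_t$ his *gain*, and write $\bar g_t$ for its average. We specify such a player's payoffs by giving his gain as a function of the others' actions, with action 0 paying zero.

**Lemma 2.3.** *Fix an improving two-action rule, a bound $G$, and $\delta>0$. There are $\delta'>0$ and $T$ with the following property. Suppose that at a time $t\ge T$ the maximal regret lies in $[0,\delta']$, and that the current regrets and all later gains are bounded by $G$ in absolute value. Then, whatever the others do, with probability at least $1-\delta$ the maximal regret stays in $[0,\delta]$ forever. While it does so, the player chooses 1 after $\bar g_n>\delta$ and 0 after $\bar g_n<-\delta$.*

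**Proof.** The action played has non-negative regret, and playing it leaves its cumulative regret unchanged. So the maximal regret stays non-negative. Writing the two regrets as $(r_0,r_1)$, we have $r_1-r_0=\bar g$. The last assertion now follows from (I2).

Choose $a\in(0,\delta/2)$ such that $\sigma_1\ge1/2$ on $[0,a]\times[\delta/2,\delta]$ and $\sigma_0\ge1/2$ on $[\delta/2,\delta]\times[0,a]$. By Peano's theorem there is a solution of
$$b'(y)=\big(-\sigma_1(b(y)),\ \sigma_0(b(y))\big),\qquad b(0)=(a,a).$$
One coordinate of $b$ is always at least $a$, so the solution extends to all $y\in\mathbb R$. Also $b_1(y)-b_0(y)=y$.

For $y\ge0$ we have $b_0\le a$, and $b_1+[b_0]_+$ does not increase while $b_1\in[\delta/2,\delta]$. Hence $b_1\le\delta/2+a$. The case $y\le0$ is symmetric. Both coordinates of $b$ therefore stay below $\delta$.

Put $V(r)=r_0-b_0(r_1-r_0)$. Then
$$r=b(r_1-r_0)+V(r)(1,1),\qquad \nabla V(r)=\sigma(b(r_1-r_0)).$$
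So $V\le0$ implies $\max r\le\delta$, and $\max r\le a/2$ implies $V\le-a/2$. Since $\sigma\cdot A(\sigma,u)=0$, the drift on $\{V=0\}$ is $-\sigma(r)\cdot r<0$. By compactness it is uniformly negative on a band $\alpha\le V\le0$ with $-a/2<\alpha<0$. Apply Lemma 2.2(i), with $\delta'=a/2$. ∎

Define the *noise after time $t$* by
$$\nu_t=\sup_{n>t}\Big|\sum_{j=t+1}^n\frac{A(s_j,u_j)-A(\sigma(x_{j-1}),u_j)}{j}\Big| .$$
As above, $\nu_t\to0$ almost surely. It also tends to zero in probability, uniformly over histories and opponents. We view play after time $t$ as a function of $\tau=\log(n/t)$, and the payoff vectors as a control taking values in the vertices of $\Delta(U)$.

**Lemma 2.4.** *Take a sequence of realized plays, with starting times $t\to\infty$ and $\nu_t\to0$. Along a subsequence, the states converge locally uniformly and the controls converge weak-$*$. The limit satisfies (2.1) on every compact interval on which it avoids $\mathcal C$.*

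**Proof.** The linearly interpolated states are uniformly Lipschitz in $\tau$, and the set of controls is weak-$*$ compact. Sum the identity $x_n-x_{n-1}=(A(s_n,u_n)-x_{n-1})/n$ and pass to the limit, using the continuity of $\sigma$ off $\mathcal C$. ∎

The next lemma is the main construction. It stores an arbitrary control in the digits of the players' past gains.

**Lemma 2.5.** *There is a game $\Gamma(U)$, of the form stated in Theorem 2.1, with the following property. Let the two-action players use improving rules. For every $x^0\in X$ and every control $\mu$ on $[0,L]$ there are histories, of lengths $t\to\infty$, such that:*

- *$x_t\to x^0$, and the other players' maximal regrets at time $t$ tend to zero;*
- *the subsequent payoff vectors of player 0 converge weak-$*$ to $\mu$, in probability.*

**Proof.** *Step 1: A machine.* Write $U=\{u^1,\dots,u^N\}$ and $B=N+2$. The machine has a clock $c\in\mathbb R^2$ and two real registers $y,z$.

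Let $v_1,\dots,v_6$ be the vertices of a regular hexagon inscribed in the unit circle, and put $v_7=v_1$. The machine is in *phase $i$* when $c$ lies in the sector between $v_i$ and $v_{i+1}$. There $\dot c=v_{i+1}-v_i$, so each phase lasts one unit of time when $c$ starts at $v_1$. The registers and the output obey this table.

| Phase | $\dot y$ | $\dot z$ | Output |
|---|---|---|---|
| 1 | $0$ | $\lfloor y\rfloor$ | $\lfloor y\rfloor$ |
| 2 | $-\lfloor z\rfloor$ | $0$ | $\lfloor z\rfloor$ |
| 3 | $-1$ if $y>0$, otherwise $-B$ | $0$ | $\lfloor z\rfloor$ |
| 4 | $B$ | $0$ | $\lfloor z\rfloor$ |
| 5 | $0$ | $-B$ if $z>0$, otherwise $-1$ | $\lfloor y\rfloor$ |
| 6 | $0$ | $1$ | $\lfloor y\rfloor$ |

Given digits $d_0,d_1,\ldots\in\{1,\dots,N\}$, start at
$$c=v_1,\qquad y=\sum_{i\ge0}d_iB^{-i}=d_0+f,\qquad z=\tfrac12 .$$
Here $0<f<1$. Phase 1 adds $d_0$ to $z$. Phases 2, 3 and 4 take $y$ to $f$, then to $-B(1-f)$, and then to $Bf$. Phases 5 and 6 divide $z$ by $B$, which returns it to $(0,1)$.

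The cycle then repeats with the digits shifted. Thus the machine outputs $d_0$ for four units of time and each later digit for six. In every phase the register at rest is not an integer. Denote this trajectory by $w(\theta)$, where $w=(c,y,z)$.

*Step 2: The game.* A *test* is one of the following affine functions of $w$: the three linear forms of unit norm defining the long diagonals of the hexagon, and the functions $y-j$ and $z-j$ for $j=0,\dots,N$.

Let $\beta$ contain one bit per test, indicating whether it is positive. Read the phase from the clock bits. Read $\lfloor y\rfloor$ as the number of bits equal to 1 among the tests $y-1,\dots,y-N$, and read $\lfloor z\rfloor$ likewise. Replace a reading of zero by 1, and assign phase 1 to impossible clock patterns. The table then defines a velocity $F(\beta)$ and an output $o(\beta)$ for every $\beta$.

Each test $\ell$, with linear part $\ell^\circ$, has two players, a *reader* and his *twin*. Let $\beta$ be the readers' action profile.

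- Player 0 has the payoff vector $u^{o(\beta)}$.
- The twin of $\ell$ has the gain $\ell^\circ(F(\beta))$.
- The reader of $\ell$ has the same gain, computed with his own bit replaced by his twin's action.

No gain depends on the player's own action.

We add $O(\log(N+1))$ *switch* players, each paid the product of all the switches' actions. Some switch profiles with at least two zeros are reserved, and they override the payoffs above:

- For each $u\in U$, one profile gives player 0 the vector $u$ and gives all test players gain zero.
- For each test player and each sign, one profile gives him gain $\pm1$, gives the other test players gain zero, and gives player 0 the vector $u^1$.

*Step 3: The history.* Fix the digits and a small $\eta>0$. Form a history of length $t$ as follows. In one period all switches play 1. For each player of each test $\ell$, use $\lfloor\eta t|\ell(w(0))|\rfloor$ reserved periods to make his cumulative gain $\eta t\,\ell(w(0))+O(1)$. Fill the remaining periods with pairs $(s,u)$, again using reserved profiles, in proportions that represent $x^0$. Then $x_t=x^0+O(\eta)+o(1)$, uniformly in the digits.

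Throughout this history, let the players of $\ell$ play 1 if $\ell(w(0))>0$, and 0 otherwise. Their maximal regrets lie in $[0,O(1/t)]$. Every switch has regret zero for action 1 and negative regret for action 0. By (I2), the switches play 1 in all later periods.

*Step 4: Play follows the machine.* Let $W_p(\theta)$ be the cumulative gain of test player $p$ at time $t(1+\eta\theta)$, divided by $\eta t$. After interpolation these functions are uniformly Lipschitz.

By Lemma 2.3 there are $\delta_t\to0$ such that, with probability tending to one, every test player follows the sign of his average gain whenever its absolute value exceeds $\delta_t$. Take any locally uniform limit of realizations in these events. On compact intervals where the limit $W_p$ is nonzero, player $p$ follows its sign for large $t$.

We claim that $W_p(\theta)=\ell(w(\theta))$ for both players of every test $\ell$. This holds at zero. By continuity, it suffices to show that if it holds up to $\theta_0$, then it holds slightly longer.

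Suppose first that $\theta_0$ is inside a phase. The clock tests and the tests of the resting register are nonzero, so their bits stay correct for a while. The only other bit that matters is the test $y$ in phase 3, or the test $z$ in phase 5. If that test is nonzero, its bit also stays correct. If it vanishes, both its players have gain at most $-1$, whatever they play. Both functions $W_p$ are then negative immediately after $\theta_0$, as the machine requires.

Suppose next that $\theta_0$ separates two phases, or is zero. Exactly one clock test vanishes. The two adjacent clock velocities cross its diagonal in the same direction, so both its players acquire the correct sign immediately. All other tests that matter in the new phase are nonzero at $\theta_0$.

In either case, all relevant readers and twins act correctly on an open interval starting at $\theta_0$. Every $W_p$ then has the required derivative there. This proves the claim. It also shows that the output is correct on every compact interval inside a phase.

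*Step 5: Choosing the digits.* In the time $\tau=\log(1+\eta\theta)$, each digit lasts at most $6\eta$. As $\eta\to0$ we can therefore choose digits whose outputs converge weak-$*$ to $\mu$: divide $[0,L]$ into short intervals, and split each among the symbols according to the average of $\mu$ on it. Finally, let $t\to\infty$ sufficiently fast as $\eta\to0$. ∎

**Proof of Theorem 2.1.** Consider two properties of paths.

**(P1)** For every $\varepsilon>0$ there is $\delta>0$ such that no path leads from $\{\operatorname{dist}\le\delta\}$ to $\{\operatorname{dist}\ge\varepsilon\}$.

**(P2)** For every $\delta>0$ there is $L$ such that no path of duration $L$ stays in $\{\operatorname{dist}\ge\delta\}$.

*(a) implies (P1) and (P2).* Given a path, apply Lemma 2.5 to its initial point and its control. Since $\sigma$ is locally Lipschitz, the path is the only solution of (2.1) with these data. Lemma 2.4 then gives $x_{\lfloor te^\tau\rfloor}\to x(\tau)$ in probability.

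Take $\varepsilon<1/2$, with constants $\delta,K$ from stability. No path can start within $\delta/2$ of $\mathcal C$ and reach distance $2\varepsilon$. No path can be at distance at least $2\varepsilon$ at a time greater than $\log K$. These two facts give (P1) and (P2). The other players' maximal regrets tend to zero along the histories used, so the same argument applies under the last hypothesis of the theorem.

*(P1) and (P2) imply (b).* Given $\varepsilon$, take $\delta<\varepsilon$ from (P1), and then $L$ from (P2). We claim that if $t$ is large and $\nu_t$ is small, then after time $t$:

- every stretch of logarithmic length $L+1$ contains a period with $\operatorname{dist}\le\delta$;
- no period with $\operatorname{dist}\le\delta$ is followed by one with $\operatorname{dist}>\varepsilon$.

Note that $\nu_n\le2\nu_t$ for $n\ge t$. If the first statement failed along a sequence of plays, Lemma 2.4 would produce a path violating (P2). If the second failed, start from the last period with $\operatorname{dist}\le\delta$ before the violation. These stretches have bounded length by the first statement, and their limit violates (P1).

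The claim gives (b), as well as almost sure convergence. Clearly (b) implies (a).

*(P1) and (P2) are equivalent to (c).* Condition (c) implies both by compactness. For the converse we use a standard converse Lyapunov construction.

For $i\ge1$, take $\delta_i<1/i$ from (P1) with $\varepsilon=1/i$. Multiply the right side of (2.1) by a Lipschitz cutoff that equals 1 where $\operatorname{dist}\ge\delta_i$ and 0 where $\operatorname{dist}\le\delta_i/2$. The new equation is Lipschitz and leaves $X$ invariant. Its solutions are constants or time-changed paths. Define
$$P_i(x)=\sup\ e^\tau\,[\operatorname{dist}(x(\tau))-1/i]_+ ,$$
where the supremum is over its solutions from $x$ and over $\tau\ge0$.

By (P1) and (P2), only a bounded range of $\tau$ matters. So $P_i$ is Lipschitz, by Gronwall's inequality. It is positive where $\operatorname{dist}>1/i$. It vanishes on $\{\operatorname{dist}\le\delta_i\}$ and at every point that a path can reach from there.

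Until a path enters that set, it solves the new equation. Hence $P_i(x(\tau))\le e^{-\tau}P_i(x(0))$ along all paths. Take $P=\sum_ic_iP_i$, with positive $c_i$ decreasing sufficiently fast. ∎

### 2.3. Traps

We now give a tool for disproving plain almost sure convergence. Here the other players watch player 0 and keep him away from $\mathcal C$ forever.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *trap* for $\sigma$ consists of:

- a speed $L>0$ and a bounded continuous feedback $F:\mathbb R^d\times\mathbb T\to\mathbb R^m$;
- an open set $\mathcal N\subset\mathbb R^d\times\mathbb T$ on which $\sigma(x)$ is continuous;
- finitely many $C^2$ functions $V_j$ on $\mathcal N$.

We require that $Z=\{(x,\theta)\in\mathcal N:V_j\le0\text{ for all }j\}$ be closed in $\mathbb R^d\times\mathbb T$, and that $\inf_Z\operatorname{dist}(x)>0$. Each $V_j$ must satisfy one of two conditions.

**(T1)** At every point of $Z$ with $V_j=0$,
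$$\nabla_xV_j\cdot\big(A(\sigma(x),F(x,\theta))-x\big)+L\,\partial_\theta V_j<0 .$$

**(T2)** $V_j$ depends only on $x$, and $\nabla V_j\cdot(A(\sigma(x),u)-x)=0$ on $Z$ for every $u$.

An *entry point* is a point $x^*$ with $(x^*,0)\in\mathcal N$ and $V_j(x^*,0)<0$ for all $j$.

**Proposition 2.6.** *Suppose that $\sigma$ has a trap with entry point $x^*$, and fix an improving two-action rule. Let $T$ be sufficiently large, and let $(s_t,u_t)_{t\le T}$ be any sequence with $x_T=x^*$. Then there are a game, whose other players have two actions and use the fixed rule, and a history $h_T$, such that:*

- *the actions and payoff vectors of player 0 in $h_T$ are the given ones;*
- *every move of the other players in $h_T$ has positive probability;*
- *$\Pr(\inf_{t\ge T}\operatorname{dist}(x_t)>0\mid h_T)\ge1/2$.*

**Proof.** *Step 1: The angle.* Represent $\theta$ as the argument of $w\in\mathbb R^2$. For $1/2\le|w|\le2$ put
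$$G(w)=w+(1-|w|^2)w+Lw^\perp ,$$
where $w^\perp$ is $w$ turned counterclockwise by a right angle. Extend $F(x,\arg w)$ and $G(w)$ to bounded continuous functions of $y=(x,w)$.

Along $\dot w=G-w$ we have $\dot\theta=L$. The function $V_0=(|w|^2-1)^2-1/4$ decreases strictly on $\{V_0=0\}$. Add it to the functions of type (T1).

Let $y^*=(x^*,(1,0))$. Choose a cube $Y=[-R,R]^{d+2}$ containing $y^*$ and all the vectors $(A(s,F(y)),G(y))$. Let $Z'$ be the compact part of $Y$ on which all the $V_j$, including $V_0$, are non-positive. Extend the $V_j$ from a neighborhood of $Z'$ to $C^2$ functions on the whole space.

By compactness there are $\gamma,c>0$ and $\alpha\in(\max_jV_j(y^*),0)$ such that, for each $V_j$ of type (T1),
$$\nabla V_j(y)\cdot\big((A(\sigma(x),u),v)-y\big)\le-c\tag{2.2}$$
whenever $y\in Z'$, $V_j(y)\ge\alpha$, and $(u,v)$ is within $\gamma$ of $(F(y),G(y))$.

*Step 2: Sensors.* For each coordinate $r$ of $y$ and each level $\lambda_i=-R+2Ri/J$, where $1\le i\le J$, introduce a player $(r,i)$. An action profile gives a reading $\hat y\in Y$ by
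$$\hat y_r=-R+\frac{2R}{J}\,\#\{i:(r,i)\text{ plays }1\}.$$
After period $T$, player 0 has the payoff vector $F(\hat y)$. Put $a=(A(s,F(\hat y)),G(\hat y))$, where $s$ is his action. Starting from $y_T=y^*$, define $y_t$ by averaging these vectors as in Lemma 2.2. Its first component is $x_t$.

The gain of sensor $(r,i)$ is $a_r-\lambda_i$, computed with his own action replaced by 0. This replacement changes $a$ by at most some $\omega_J$, and $\omega_J\to0$ as $J\to\infty$. Step 3 gives him average gain $y^*_r-\lambda_i$ and maximal regret zero at time $T$. His average gain therefore stays within $\omega_J$ of $y_{t,r}-\lambda_i$.

As long as all sensors have maximal regret in $[0,\delta]$, the next reading satisfies
$$\|\hat y-y_t\|_\infty\le\omega_J+\delta+4R/J .$$
Choose $J$ and then $\delta$ so that this gives the accuracy $\gamma$ needed in (2.2), and so that $J(d+2)\delta\le1/4$. These choices do not depend on $T$.

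*Step 3: Timers.* Add $T$ timer players. Timer 1 has gain 1. Timer $i>1$ has gain $-1$ if timer $i-1$ plays 0, and gain $T$ otherwise. Name their actions so that action 0 has positive probability at zero regrets.

If all timers play 0 in period 1, then timer $i$ plays 0 through period $i$ and 1 afterwards. The number of timers playing 1 in period $t$ is thus $\min(t-1,T)$. The other players' payoffs may consequently depend on the date, up to period $T$.

In period $t\le T$, give player 0 the vector $u_t$. Give sensor $(r,i)$ gain zero before period $T$, and gain $T(y^*_r-\lambda_i)$ in period $T$. Name his actions so that one which is best in period $T$ has positive probability at zero regrets. Let him play it throughout $h_T$. This supplies the initial conditions of Step 2.

*Step 4: No escape.* Stop when $y_t$ leaves $Z'$ or a sensor's maximal regret exceeds $\delta$. By Lemma 2.3, for large $T$ the latter has probability at most $1/4$. Steps are small, so leaving $Z'$ requires some $V_j$ to become positive.

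For type (T1), the probability of this tends to zero as $T\to\infty$, by (2.2) and Lemma 2.2(i). For type (T2), the increments of $V_j$ are martingale differences of size $O(1/t)$ plus terms of size $O(1/t^2)$. Its maximal change after time $T$ therefore tends to zero in probability. ∎

## 3. Regrets

### 3.1. Self-Play and Hannan-Consistency

In this section $x$ is the vector of regrets, and $e=(1,\dots,1)$. A rule is *Hannan-consistent* (Hannan [1957]) if in every game, against all strategies of the others, $\operatorname{dist}(x_t)\to0$ almost surely.

A segment from $a$ to $b$ in $\Omega$ is *descending* if $\sigma(x)\cdot(b-a)<0$ at all its points. A *cycle* is a closed polygon made of descending segments. The absence of cycles is the analogue of Ville's [1951] axiom in demand theory. Its connection with integrability for smooth fields is classical (Hurwicz and Richter [1979]).

**Theorem 3.1.** *Let $\sigma$ be an improving rule for $m$ actions, and fix an improving two-action rule. The following are equivalent:*

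*(i) $\operatorname{dist}(x_t)\to0$ almost surely in every game whose other players have two actions and use the fixed rule.*

*(ii) $\sigma$ is Hannan-consistent.*

*(iii) $\sigma$ has no cycle.*

*(iv) On $\Omega$, $\sigma$ is a locally uniform limit of rules $\sigma'$ that are positively proportional to the gradient of a $C^1$ function and satisfy $\sigma'(x)\cdot x>0$.*

The rules in (iv) are those of Theorem 3.3 of HM. In (i), play starts from the empty history, and no stability or rate is required.

A *procedure* specifies one rule for each number of actions. The *Hannan set* consists of the joint distributions at which no player has positive regret.

**Corollary 3.2.** *Let all players follow a procedure made of improving rules. The empirical distribution converges almost surely to the Hannan set in every game if and only if each of the rules is Hannan-consistent.*

**Proof.** Sufficiency is immediate. For necessity, apply Theorem 3.1 with the procedure's own two-action rule. ∎

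### 3.2. Proof of Theorem 3.1

**Lemma 3.3.** *If $\sigma$ has no cycle, then for every $p\in\Omega$ there is a $C^1$ function $f_p$ on $\mathbb R^m$ with*
$$f_p(p)=0,\qquad\sup_{\mathcal C}f_p<0,\qquad f_p(x+re)=f_p(x)+r,\qquad\nabla f_p(x)=\sigma(x-f_p(x)e).$$

**Proof.** Let $D$ be the set of endpoints of nontrivial descending polygons from $p$. It is open, and $p\notin D$. The segment from $p$ to $[p]_+/2$ is descending, because $\sigma$ uses only the positive coordinates. Hence $D$ contains $[p]_+/2+\varepsilon e$ for some $\varepsilon>0$.

Put $W=D\cup\mathcal C$. If $x\in W$ and $x'$ is strictly smaller in every coordinate, then $x'\in W$. So $W$ contains $\{\max_kx_k<\varepsilon\}$, and $W$ is open. Define
$$f(x)=\inf\{r:x-re\in W\}.$$
This function is finite and monotone, and $f(x+re)=f(x)+r$. It is therefore Lipschitz. Moreover $W=\{f<0\}$, $f(p)=0$, and $f\le-\varepsilon$ on $\mathcal C$.

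Let $f(b)=0$, and let $s>0$ be small.

- If $\sigma(b)\cdot v<0$, the segment from $b-re\in D$ to $b+sv$ is descending for sufficiently small $r>0$. Thus $f(b+sv)<0$.
- If $\sigma(b)\cdot v>0$, the segment from $b+sv$ to $b$ is descending. Since $b\notin D$, we get $f(b+sv)\ge0$.

Apply these facts to $v-(\sigma(b)\cdot v\pm\eta)e$, and let $\eta\to0$. This gives $f(b+sv)=s\,\sigma(b)\cdot v+o(s)$ for every $v$. Translation along $e$ yields the gradient formula, whose right side is continuous. ∎

**Proof of Theorem 3.1.** Clearly (ii) implies (i).

*(i) implies (iii).* Suppose that there is a cycle. Mollifying it gives a smooth curve $\gamma:\mathbb T\to\Omega$ with $\sigma(\gamma)\cdot\gamma'<0$. Put $F=\gamma+L\gamma'$, with $L$ so large that $\sigma(\gamma)\cdot F\le-1$.

Let $\xi=x-\gamma(\theta)$, and let $\bar\xi$ be the mean of its coordinates. The derivative of $\xi$ along the vector field in (T1) is
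$$F-(\sigma(x)\cdot F)e-x-L\gamma'=-\xi-(\sigma(x)\cdot F)e .$$
On $\mathcal N=\Omega\times\mathbb T$ take
$$V_1=|\xi-\bar\xi e|^2-\kappa^2,\qquad V_2=-\bar\xi-\kappa .$$
For small $\kappa>0$, the inequalities $V_1,V_2\le0$ force $\max_kx_k\ge\kappa$. On $\{V_1=0\}$ the derivative of $V_1$ is $-2\kappa^2$. On $Z\cap\{V_2=0\}$ the derivative of $V_2$ is $-\kappa+\sigma(x)\cdot F$. This is negative for small $\kappa$, because $x$ is within $O(\kappa)$ of $\gamma(\theta)$.

We thus have a trap. For large $\lambda$, the strictly positive vector $x^*=\gamma(0)+\lambda e$ is an entry point.

It remains to reach $x^*$ with positive probability. Choose $k$ with $\sigma_k(0)>0$, and choose $l\ne k$. Writing $e_l$ for the unit vector, set
$$u_t=0\quad(t\le T-2),\qquad u_{T-1}=Tx_l^*e_l,\qquad u_T=Tx^*-u_{T-1}.$$
With positive probability, player 0 plays $k$ through period $T-1$. Then only $l$ has positive regret, so he plays $l$, and $x_T=x^*$. Proposition 2.6 now contradicts (i).

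*(iii) implies (ii).* In a given game the states lie in a compact convex set $X$. On $X\cap\{f_p=0\}$ the drift of $f_p$ is $-\sigma(x)\cdot x<0$, whatever the payoff vector. So it is uniformly negative on some band $X\cap\{|f_p|\le\eta_p\}$ that avoids $\mathcal C$.

By Lemma 2.2(ii), almost surely no limit point of $x_t$ lies in $\{|f_p|<\eta_p\}$. Countably many of these open sets cover $X\cap\Omega$. Hence all limit points lie in $\mathcal C$.

*(iii) implies (iv).* Fix a compact set $K\subset\Omega$ and a small $\eta>0$. Each $x\in K$ lies in the slab $\{0<f_p<\eta\}$ with $p=x-\eta e/2$. Choose finitely many such slabs covering $K$. Let $\chi$ be a $C^1$ function with $\chi'>0$ on $(0,\eta)$ and $\chi'=0$ elsewhere, and put
$$P(x)=\sum_p\chi(f_p(x))+\eta'\sum_k[x_k]_+^2,\qquad\eta'>0 .$$
On a slab, with $b=x-f_p(x)e$, we have $\nabla f_p(x)\cdot x=\sigma(b)\cdot b+f_p(x)>0$. So $\nabla P\ge0$ and $\nabla P(x)\cdot x>0$ on $\Omega$.

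The gradient of the first sum is a non-negative combination of values $\sigma(b)$ with $\|b-x\|_\infty<\eta$, and it does not vanish on $K$. Taking $\eta$ and then $\eta'$ small makes the normalized gradient of $P$ uniformly close to $\sigma$ on $K$.

*(iv) implies (iii).* A cycle for $\sigma$ is also a cycle for every rule sufficiently close to $\sigma$ on it. A potential cannot decrease strictly around a closed curve. ∎

### 3.3. A Counterexample

**Example 3.4.** *Mixing two convergent rules.*

A player with three actions tosses a fair coin in each period. On heads he plays in proportion to his positive regrets, and on tails in proportion to their squares. When no regret is positive, he takes an action with maximal regret. Each of the two rules is Hannan-consistent, by HM, and their mixture $\sigma$ is improving.

Near a point with distinct positive coordinates, the power sums $S_i=\sum_kx_k^i$, $i=1,2,3$, are local coordinates. In them,
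$$\sigma\cdot dx=\frac{dS_2}{4S_1}+\frac{dS_3}{6S_2}.$$
If there were no cycle, Lemma 3.3 would give a surface $S_3=g(S_1,S_2)$ with $\partial_1g=0$ and $\partial_2g=-3S_2/(2S_1)$. This is impossible.

Hence there is a game in which this player's regret fails to vanish with positive probability, although all his opponents are ordinary regret-matchers.

## 4. Conditional Regrets and Correlated Equilibrium

### 4.1. Stable Convergence

Now $x$ is the vector of conditional regrets, and $d=m(m-1)$. A procedure *leads stably to correlated equilibrium* in a game if, when all use it, the largest positive conditional regret of any player tends to zero stably.

**Corollary 4.1.** *Consider a procedure whose rules are locally Lipschitz on $\Omega$ and whose two-action rule is improving. It leads stably to correlated equilibrium in every game if and only if each of its rules satisfies condition (b) of Theorem 2.1 for every finite $U$. In that case each rule eliminates conditional regret almost surely against arbitrary opponents.*

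**Proof.** Sufficiency follows from a union bound over the players. For necessity, apply the last sentence of Theorem 2.1 to each game $\Gamma(U)$. ∎

Such procedures exist. Let
$$P(x)=\inf\Big\{c>0:\sum_{j\ne k}\exp(x_{jk}/c)\le2d\Big\}.$$
This gauge function is Lipschitz and vanishes exactly on $\mathcal C$. On $\Omega$ it is smooth, has positive partial derivatives, and satisfies $\nabla P(x)\cdot x=P(x)$. Equation (4.1) below therefore has a unique solution $\sigma(x)\in\Delta(S)$, which is smooth on $\Omega$. Condition (c) holds for it with equality. Use this rule for $m\ge3$, and regret-matching for $m=2$.

### 4.2. Invariant Vectors Are Necessary

HM obtain correlated equilibrium by playing an invariant vector of the matrix $\nabla P$. We show that this form is forced locally, even without stability.

**Theorem 4.2.** *Fix an improving two-action rule. Suppose that $\operatorname{dist}(x_t)\to0$ almost surely, after every history, in every game whose other players have two actions and use that rule. Let $\sigma$ be $C^\infty$ on an open set $O\subset\Omega$, and arbitrary elsewhere. Then every point of an open dense subset of $O$ has a neighborhood with a smooth function $P$ such that $\nabla P(x)\cdot x>0$ and*
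$$\sum_{j\ne k}\sigma_j(x)\frac{\partial P}{\partial x_{jk}}=\sigma_k(x)\sum_{l\ne k}\frac{\partial P}{\partial x_{kl}}\qquad\text{for all }k.\tag{4.1}$$

Besides Frobenius' theorem, we use two results.

- **Coron [1992].** Suppose that smooth vector fields $f_1,\dots,f_m$ on $\mathbb R^r$, together with their iterated Lie brackets, span $\mathbb R^r$ at every point. Then there is a smooth feedback $v(p,\theta)$, $2\pi$-periodic in $\theta$ and zero at $p=0$, for which the origin is asymptotically stable under $dp/d\theta=\sum_kv_k(p,\theta)f_k(p)$.

- **Massera [1956].** If the origin is asymptotically stable for a smooth periodic system, then near it there is a smooth Lyapunov function $H(p,\theta)$ with the same period. It vanishes at $p=0$. For $p\ne0$ it is positive and has a strictly negative derivative along solutions.

**Proof.** Put $f_k(x)=A(\sigma(x),e_k)$, so that $A(\sigma(x),u)=\sum_ku_kf_k(x)$. Equation (4.1) says that $\nabla P\cdot f_k=0$.

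Let $E(x)$ be the span at $x$ of the $f_k$ and all their iterated brackets. Its dimension is locally constant on an open dense set $O_1\subset O$. Near each point of $O_1$, Frobenius' theorem gives coordinates $(p,q)\in\mathbb R^r\times\mathbb R^{d-r}$ in which $E$ is the tangent space of the sets $\{q=\text{constant}\}$.

If $x\notin E(x)$, some linear combination $P$ of the coordinates of $q$ has $\nabla P(x)\cdot x>0$. This $P$ has the required properties near $x$. The set of such $x$ is open in $O_1$, and it remains to show that it is dense.

Suppose instead that $x\in E(x)$ throughout a neighborhood of some $x^*\in O_1$. Take coordinates inside that neighborhood, centered at $x^*$. The fields $f_k(\cdot,0)$ satisfy Coron's hypothesis. Let $v$ and $H$ be given by the two cited results, with $H$ defined on a neighborhood of $\{|p|\le b\}$. On $\mathcal N=\{|p|<b\}\times\mathbb T$ put
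$$V_1=H(p,\theta)-\kappa,\qquad V_2=|q|^2-\kappa',\qquad 0<\kappa<\min_{|p|=b}H .$$
If $r=d$, omit $V_2$. The set $Z$ is compact and lies over $\Omega$.

The function $V_2$ satisfies (T2), because $x$ and all the $f_k$ belong to $E(x)$. For small $\kappa'>0$, continuity gives $c>0$ with
$$\partial_\theta H+\nabla_xH\cdot\sum_kv_kf_k\le-c\qquad\text{on }Z\cap\{V_1=0\}.$$
Take $F=Lv$ on $Z$, and extend it to a bounded continuous function. The expression in (T1) for $V_1$ is at most $-Lc+\max_Z|\nabla_xH\cdot x|$, which is negative for large $L$. So we have a trap with entry point $x^*$.

To get $x_T=x^*$, let the first $T-m$ payoff vectors be zero. In period $T-m+j$, let player 0 play $j$, with payoff zero for $j$ and $Tx^*_{jk}$ for each $k\ne j$. Proposition 2.6 contradicts the hypothesis. ∎

**Corollary 4.3.** *Let $m\ge3$, and let $O\subset\Omega$ be open and nonempty. Give the smooth maps $O\to\Delta(S)$ the topology of $C^\infty$ convergence on compact sets. For an open dense set of these maps, every rule that extends the map violates the convergence hypothesis of Theorem 4.2.*

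**Proof.** Fix $x^*\in O$. The condition $E(x^*)=\mathbb R^d$ is open in $\sigma$. It forces every solution of (4.1) near $x^*$ to have zero gradient. So it suffices to prove that the condition is dense.

Let $D_k=\sum_{j\ne k}x_{jk}$. For $k<m$, let $z_k$ be $D_k-D_m$ minus its value at $x^*$. For every rule, the fields $f_1,\dots,f_{m-1}$ project to the coordinate fields $\partial/\partial z_k$. Near $x^*$, consider the rule
$$\sigma^\sharp_j=\frac1m+|z|^{2j}\quad(j<m),\qquad\sigma^\sharp_m=1-\sum_{j<m}\sigma^\sharp_j .$$
Its fields depend only on $z$. Their iterated brackets therefore include $\partial_kf_l-\partial_lf_k$ and all partial derivatives of these fields.

Let $\lambda\in\mathbb R^d$ annihilate $E(x^*)$ for this rule. Then the polynomial form $\sum_{k<m}(\lambda\cdot f_k)\,dz_k$ is closed. Complete $\lambda$ to a matrix with zero row sums, and put $\omega_j=\sum_{k<m}\lambda_{jk}\,dz_k$. The form equals $\sum_j\sigma_j^\sharp\omega_j$, so
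$$\sum_{j<m}d\sigma_j^\sharp\wedge(\omega_j-\omega_m)=0 .$$
The terms have different degrees, so each vanishes. The values of $d\sigma^\sharp_j$ span a space of dimension $m-1\ge2$. Hence $\omega_j=\omega_m$ for all $j$. The form vanishes at $x^*$, so all the $\omega_j$ are zero, and $\lambda=0$.

Thus some determinant of brackets at $x^*$ is nonzero for $\sigma^\sharp$. For $(1-\varepsilon)\sigma+\varepsilon\sigma^\sharp$, this determinant is a polynomial in $\varepsilon$ that is nonzero at 1. It is therefore nonzero for all small $\varepsilon>0$. A smooth cutoff confines the perturbation to a neighborhood of $x^*$. ∎

## 5. Discussion and Extensions

1. *Inertia*

The converse fails for procedures that also use the previous action. In the procedure of Hart and Mas-Colell [2000], a player switches from $j$ to $k$ with probability $[x_{jk}]_+/\mu$, for a large constant $\mu$. Self-play converges to the set of correlated equilibria.

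Now take matching pennies with payoffs in $\{0,1\}$ and $\mu\ge4$. An opponent who best-replies to the previous action holds the player's long-run payoff to at most $1/4$. One of the player's two constant actions would have earned at least $1/2$.

2. *The two-action players*

Conditions (I1) and (I2) for two actions are what allow players to serve as parts of a machine. We do not know whether these conditions can be removed.

3. *Conditional regrets*

For conditional regrets we have proved an equivalence only for stable convergence and locally Lipschitz rules. This excludes rules that jump where the invariant vector is not unique, such as the rule of the quadratic potential. Under plain almost sure convergence, Theorem 4.2 gives a local necessary condition. Whether the full analogue of Corollary 3.2 holds remains open.

4. *The number of players*

The game $\Gamma(U)$ has $O(|U|)$ players, and the games of Proposition 2.6 may have many more. We do not know whether convergence in all two-person games already forces consistency against adversaries.

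## References

Andrade, G. P., R. Frongillo and G. Piliouras [2021], Learning in Matrix Games Can Be Arbitrarily Complex, *Proceedings of the 34th Conference on Learning Theory*.

Asarin, E., O. Maler and A. Pnueli [1995], Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives, *Theoretical Computer Science* 138, 35–65.

Benaïm, M., J. Hofbauer and S. Sorin [2006], Stochastic Approximations and Differential Inclusions, Part II: Applications, *Mathematics of Operations Research* 31, 673–695.

Blackwell, D. [1956], An Analog of the Minimax Theorem for Vector Payoffs, *Pacific Journal of Mathematics* 6, 1–8.

Cesa-Bianchi, N. and G. Lugosi [2003], Potential-Based Algorithms in On-Line Prediction and Game Theory, *Machine Learning* 51, 239–261.

Coron, J.-M. [1992], Global Asymptotic Stabilization for Controllable Systems without Drift, *Mathematics of Control, Signals, and Systems* 5, 295–312.

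Foster, D. and R. V. Vohra [1997], Calibrated Learning and Correlated Equilibrium, *Games and Economic Behavior* 21, 40–55.

Hannan, J. [1957], Approximation to Bayes Risk in Repeated Play, in *Contributions to the Theory of Games*, Vol. III, Princeton University Press, 97–139.

Hart, S. and A. Mas-Colell [2000], A Simple Adaptive Procedure Leading to Correlated Equilibrium, *Econometrica* 68, 1127–1150.

Hart, S. and A. Mas-Colell [2001], A General Class of Adaptive Strategies, *Journal of Economic Theory* 98, 26–54.

Hart, S. and A. Mas-Colell [2003], Uncoupled Dynamics Do Not Lead to Nash Equilibrium, *American Economic Review* 93, 1830–1836.

Hazan, E. and S. Kale [2007], Computational Equivalence of Fixed Points and No Regret Algorithms, and Convergence to Equilibria, *Advances in Neural Information Processing Systems* 20.

Hurwicz, L. and M. K. Richter [1979], Ville Axioms and Consumer Theory, *Econometrica* 47, 603–619.

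Massera, J. L. [1956], Contributions to Stability Theory, *Annals of Mathematics* 64, 182–206.

Sandholm, W. H. [2014], Probabilistic Interpretations of Integrability for Game Dynamics, *Dynamic Games and Applications* 4, 95–106.

Soleymani, A., G. Farina and P. Jaillet [2026], Exact-Form Regret for Gradient Descent, Mirror Descent and Follow-the-Regularized-Leader, arXiv:2609.09466.

Ville, J. [1951], The Existence-Conditions of a Total Utility Function, *Review of Economic Studies* 19, 123–128.

Viossat, Y. and A. Zapechelnyuk [2013], No-Regret Dynamics and Fictitious Play, *Journal of Economic Theory* 148, 825–842.
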